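\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf Matching on Generalized Propensity Scores with General Scale Parameters, Nonparametric Scores and Data-Driven Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized propensity score (GPS) matching estimates the causal effect of a continuous exposure. Its existing limit theory needs a parametric GPS, nonrandom tuning, and a distance that gives no weight to the exposure. We relax all three requirements. We assume independent observations, overlap, an undersmoothed caliper, and candidate scores that are accurate and satisfy Lipschitz-type conditions. With sample size $N$, caliper $\delta$ and relative exposure weight $\kappa\ge0$, the estimator is asymptotically normal with effective sample size $\min\{N\delta,(N/\kappa)^{1/2}\}$. We find its limiting variance and estimate it consistently. We then let any outcome-free rule choose the score and the hyperparameters on the same sample, from a class of entropy $H_N\ge\log N$ with $H_N\delta\to0$. This allows nonparametric sieves. The normal approximation can fail at only $O(H_N)$ exposure levels with disjoint calipers, and this order is attained. It holds at every level if the rule sees the exposures only through bins much wider than $H_N\delta$. It also holds at every level for the unrounded maximum likelihood estimator in a smooth parametric model, with nonrandom $\delta$ and bounded nonrandom $\kappa$. Without the Lipschitz-type conditions, a score with uniform error $o(N^{-1/2})$ can give an inconsistent estimator.
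\end{abstract}

\section{Introduction}

Matching lets an analyst settle the design of an observational study before looking at any outcome. Wu, Mealli, Kioumourtzoglou, Dominici and Braun (2018) brought this approach to continuous exposures. To estimate the exposure-response function (ERF) at a level $w$, their algorithm takes nearest neighbors among the units whose exposure is within a caliper $\delta$ of $w$. The distance puts weight $\lambda$ on the generalized propensity score (GPS) of Hirano and Imbens (2004), and weight $1-\lambda$ on the exposure. Their main theorem gives a normal limit at rate $(N\delta)^{-1/2}$ when $N\delta\to\infty$ and $\delta=o(N^{-1/3})$. Three restrictions separate that theorem from the algorithm: 1) it sets $\lambda=1$, so the matching is one-dimensional; 2) the GPS is fitted by parametric maximum likelihood, and the nonparametric case is left open; and 3) the hyperparameters are nonrandom, although the algorithm searches over them and refits the GPS until the covariates are balanced.

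For a binary exposure, Abadie and Imbens (2006) developed the limit theory of nearest neighbor matching. Chen and Han (2024), building on Devroye et al.\ (2017), expressed its variance through volumes of Voronoi cells. Parametrically estimated propensity scores are treated by Abadie and Imbens (2016), who discretize the estimate, by He and Han (2023), and by Kormos et al.\ (2023), who use an independent sample. In these papers the points to be matched and their potential matches fill the same space. When $\lambda<1$, the former lie on a line and the latter fill a planar region, so these results do not apply.

For a continuous exposure, Lee (2018) analyzed kernel regression on a nonparametrically estimated GPS. Kennedy et al.\ (2017) and Bonvini and Kennedy (2022) studied estimators that also fit an outcome model and can converge faster than matching. These estimators vary smoothly with the fitted score. In matching, by contrast, a change in the score far smaller than its estimation error can alter almost every match. We know of no earlier limit theorem for the algorithm of Wu et al.\ that removes any of the three restrictions.

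In this paper we address all three, under overlap and explicit regularity and rate conditions on the candidate scores. Let $\kappa$ be the weight of the exposure relative to the score, so that $\lambda=1$ means $\kappa=0$. We show that the effective sample size is $n=\min\{N\delta,(N/\kappa)^{1/2}\}$, and that the score needs only $L_2$ error $o(n^{-1/2})$ (Theorem 1). The variance changes regime where $\kappa N\delta^2$ is of order one. It is governed by line sections of a Poisson--Voronoi tessellation (Theorem 2), objects studied by Gilbert (1962). Our main result, Theorem 3, lets an arbitrary outcome-free rule choose the whole design on the analysis sample, from a class of limited entropy. It bounds the number of exposure levels at which this choice can disturb the normal approximation. Theorem 4 shows that parametric maximum likelihood with nonrandom tuning disturbs none. At $\kappa=0$ it gives the conclusion of Wu et al.\ under our conditions, which we do not claim to be weaker than those in their supplement.

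The proof of Theorem 3 borrows from adaptive data analysis. Dwork et al.\ (2015) and Russo and Zou (2015) control selection effects by description length and mutual information. Bu et al.\ (2020) and Haghifam et al.\ (2020) refine such bounds to single observations and random subsets. We apply this idea to calipers: a design cannot carry much information about many disjoint calipers at once.

Section 2 states the assumptions, and Section 3 describes the estimator. Section 4 gives the asymptotic results. Section 5 verifies the conditions in examples and shows in what sense they are needed. Section 6 concludes. All proofs are in the Supplementary Materials at the end of the paper.

\section{The Generalized Propensity Score Function}

The records $(W_j,\C_j,Y_j)$, $j=1,\dots,N$, of exposure, covariates and outcome are independent copies of $(W,\C,Y)$. The GPS $e(u,\cc)$ is the conditional density of $W$ at $u$ given $\C=\cc$. Let $\mu_\C(u,\cc)=E(Y\mid W=u,\C=\cc)$. We estimate the ERF $\mu(w)$ for $w$ in a compact interval $\W_0$, which lies inside a bounded open interval $\W_1$. The constants $p>0$, $B\ge1$ and $r>1$ are fixed throughout.

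\begin{assumption}[Identification]
For $w\in\W_0$, $\mu(w)=E\{\mu_\C(w,\C)\}$.
\end{assumption}
This is the usual consequence of consistency and (local) weak unconfoundedness. We use the causal model in no other way.

\begin{assumption}[Overlap and Moments]
For all $u\in\W_1$ and all $\cc$, $p\le e(u,\cc)\le B$ and $E(Y^4\mid W=u,\C=\cc)\le B$.
\end{assumption}

Assumptions 1 and 2 are in force from now on. A \emph{score} is a measurable function $s(u,\cc)\in[0,B]$, defined for $u\in\W_1$. Let $m_s(u,t)$ and $\sigma_s^2(u,t)$ be the mean and variance of $Y$ given $W=u$ and $s(u,\C)=t$.

\begin{definition}[Regular Score]
For $L\ge1$, a score $s$ is $L$-regular if:
\begin{enumerate}
\item[(i)] each $s(u,\C)$ has a density $g_{s,u}$, with $\int g_{s,u}^{1+r/2}\le B$ and $\|g_{s,u}-g_{s,u'}\|_1\le L|u-u'|$;
\item[(ii)] $m_s$ and $\sigma_s^2$ have $L$-Lipschitz versions on $\W_1\times[0,B]$, with $\sigma_s^2\ge p$.
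\end{enumerate}
\end{definition}
We truncate these versions so that $|m_s|\le B$ and $\sigma_s^2\le B$. Part (ii) is a condition of the kind used by Abadie and Imbens (2016), but here $L$ may grow with $N$. The densities in (i) need not be bounded above or away from zero. This matters because the Gaussian linear model can have an unbounded score density. The joint density of $(W,s(W,\C))$ is
\[
f_s(u,t)=E\{e(u,\C)\mid s(u,\C)=t\}\,g_{s,u}(t).
\]

Matching on $s$ targets $\mu_s(w)=E[m_s\{w,s(w,\C)\}]$. A standard identity compares this with the ERF.

\begin{lemma}[Bias from the Score]
Evaluate $e$, $s$ and $\mu_\C$ at $(w,\C)$. Then
\[
\mu_s(w)-\mu(w)=E\left\{\frac{\mathrm{Cov}(e,\mu_\C\mid s)}{E(e\mid s)}\right\},
\]
and its absolute value is at most $p^{-1}\|e-E(e\mid s)\|_2\,\|\mu_\C-E(\mu_\C\mid s)\|_2\le (B/p)\|s-e\|_2$.
\end{lemma}
In particular, the bias vanishes if $s$ determines either the GPS or the outcome regression. Waernbaum (2012) discusses this robustness for binary exposures.

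\section{Matching Framework}

\subsection{GPS Matching Algorithm}

Fix a norm on $\mathbb R^2$ with $\|(1,0)\|=\|(0,1)\|=1$. A \emph{design} is a triple $d=(s,\delta,\kappa)$ consisting of a score, a caliper and an exposure weight $\kappa\ge0$. The \emph{donors} at level $w$ are the units with $|W_j-w|\le\delta$. For a donor $j$, put
\[
S_j=s(W_j,\C_j),\qquad \rho_j(t)=\|(S_j-t,\ \kappa(W_j-w))\|.
\]
Let $j(t)$ be the donor that minimizes $\rho_j(t)$. All ties are broken by the order of the exposures. Each unit $i$ supplies a \emph{template} with score $s(w,\C_i)$, which is matched to the donor $j\{s(w,\C_i)\}$. If donor $j$ is used $K(j)$ times, the estimator is
\[
\hat\mu(w)=\sum_j\omega_jY_j,\qquad \omega_j=K(j)/N.
\]
This is the pointwise estimator of Wu et al., with
\[
\kappa=\frac{1-\lambda}{\lambda}\cdot\frac{\text{range of the fitted scores}}{\text{range of the exposures}},\qquad 0<\lambda\le1 .
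\]
We define the \emph{effective sample size} and the \emph{effective caliper} by
\[
n=\min\{N\delta,(N/\kappa)^{1/2}\},\qquad h=n/N=\min\{\delta,(N\kappa)^{-1/2}\}.
\]
A sequence of designs is \emph{admissible} if its scores are $L$-regular, with $L=L_N$, and
\begin{equation}\label{adm}
L\,(\delta n^{1/2}+n^{-1/2})\to0 .
\end{equation}
For bounded $L$ and $\kappa=0$, this is exactly $N\delta\to\infty$ and $\delta=o(N^{-1/3})$. For bounded $L$ and fixed $\kappa>0$, it is $N\delta\to\infty$ and $\delta=o(N^{-1/4})$.

\subsection{Selecting the Design}

A \emph{design rule} is any measurable choice of a design $\hat d$ from $(W_j,\C_j)_{j\le N}$ and independent randomness. It may fit several GPS models, standardize by sample ranges, and tune $(\delta,\lambda)$ by covariate balance. We restrict only the set of designs that it can return.

\begin{assumption}[Candidate Designs]
The rule takes values in a nonrandom set $\D_N$. Let $\bar\delta$ be the supremum of the calipers in $\D_N$.
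\begin{enumerate}
\item[(i)] The scores in $\D_N$ are $L_N$-regular, and \eqref{adm} holds uniformly over $\D_N$.
\item[(ii)] $n^{1/2}|\mu_s(w)-\mu(w)|\to0$ uniformly over $\D_N$ and $w\in\W_0$.
\item[(iii)] In the metric $\max\{\|s-s'\|_\infty,|\delta-\delta'|,|\kappa-\kappa'|\}$, the set $\D_N$ contains an $N^{-9}$-net with at most $\exp(H_N)$ points, where $H_N\ge\log N$ and $\bar\delta H_N\to0$.
\end{enumerate}
\end{assumption}
The net is used only in the proofs; the algorithm rounds nothing. If the scores lie in a linear space of dimension $k$, we may take $H_N=O(k\log N)$. If their $L_2$ errors are also uniformly $O\{(k\log N/N)^{1/2}\}$, then Lemma 1 shows that (ii) and (iii) both follow from
\begin{equation}\label{sieve}
k\bar\delta\log N\to0 .
\end{equation}

\subsection{Variance Estimation}

Order the donors by $S_j$, and let $j^+$ be the successor of $j$. The successor of the last donor is the first. Put
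\[
V=\sum_j\omega_j^2\sigma_s^2(W_j,S_j),\qquad
\hat V=\frac12\sum_j\omega_j^2(Y_j-Y_{j^+})^2,\qquad
T(w)=\frac{\hat\mu(w)-\mu(w)}{\hat V^{1/2}} .
\]
The quantity $N\delta V$ is the normalizer $\Sigma$ of Wu et al. The use of neighboring outcomes in $\hat V$ follows Abadie and Imbens (2006). Any undefined statistic is set to zero.

\section{Asymptotic Properties}

We start with a nonrandom admissible sequence of designs. By conditioning, these results also apply to designs learned from an independent sample. The symbol $\lesssim$ hides constants that do not depend on $N$, $w$ or the design.

It is useful to replace the templates by their population distribution. Let $Q$ be the law of $s(w,\C)$, and let $Q^\circ$ be its restriction to
\[
G=\Big\{t:\ \int_{w-a}^{w+a}g_{s,u}(t)\,du\ge a\,g_{s,w}(t)\ \text{ for } a=\delta,\ \delta/2,\ \delta/4,\dots\Big\}.
\]
The set $G$ excludes score values that have too few potential donors. Define the population weights $\omega_j^\circ=Q^\circ\{t:j(t)=j\}$.

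\begin{lemma}[Matching Discrepancy]
For an admissible sequence, $Q(G^c)\le2L\delta$,
\[
\int|S_{j(t)}-t|\,Q^\circ(dt)=O_p(1/n),\qquad \int|W_{j(t)}-w|\,Q^\circ(dt)=O_p(h).
\]
\end{lemma}
Thus the matches come mostly from a strip of width of order $h$, even when the caliper is much wider.

\begin{lemma}[Number of Replacements]
For an admissible sequence and all $z\ge1$,
\begin{equation}\label{tail}
E\sum_jn(\omega_j^\circ)^2\,1\{n\omega_j^\circ>z\}\lesssim z^{1-r}.
\end{equation}
Moreover, $n\sum_j(\omega_j^\circ)^2$ and its reciprocal are $O_p(1)$, and $n\max_j(\omega_j^\circ)^2=o_p(1)$.
\end{lemma}

\begin{theorem}[Asymptotic Normality]
For a nonrandom admissible sequence and $w\in\W_0$, both $nV$ and $(nV)^{-1}$ are $O_p(1)$, $\hat V/V\overset p\to1$, and
\[
\hat V^{-1/2}\{\hat\mu(w)-\mu_s(w)\}\overset d\to\mathcal N(0,1).
\]
Furthermore, $T(w)\overset d\to\mathcal N(0,1)$ if and only if $n^{1/2}\{\mu_s(w)-\mu(w)\}\to0$. A sufficient condition is $\|s(w,\C)-e(w,\C)\|_2=o(n^{-1/2})$.
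\end{theorem}

To describe the variance, take a Poisson process of unit intensity on the strip $\mathbb R\times(-b,b)$, where $0<b\le\infty$. Consider the points $(x,0)$ whose nearest Poisson point, in the chosen norm, is the same as that of the origin. Let $\ell(b)$ be the expected length of this set.

\begin{theorem}[Variance]
In the setting of Theorem 1, let $\kappa N\delta^2\to\tau\in[0,\infty]$. Suppose there are a density $g_*$ and bounded functions $e_*\ge p$ and $\sigma_*^2$ such that
\begin{equation}\label{conv}
\|g_{s,w}-g_*\|_1+\sup_{|u-w|\le\delta}\|f_s(u,\cdot)-e_*g_*\|_1+\int|\sigma_s^2(w,\cdot)-\sigma_*^2|\,g_*\to0 .
\end{equation}
Then, with integrals taken over $\{g_*>0\}$,
\begin{align*}
N\delta\,V&\overset p\to\frac34\int\frac{\sigma_*^2\,g_*}{e_*}&&\text{if }\tau=0,\\
(N/\kappa)^{1/2}\,V&\overset p\to\int\frac{\sigma_*^2\,g_*^{3/2}}{e_*^{1/2}}\ \ell\big(\sqrt{\tau e_*g_*}\big)&&\text{if }0<\tau\le\infty .
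\end{align*}
Both limits are finite. For the Manhattan norm, $\ell(\infty)=(\pi/8)^{1/2}(1+\log2)$.
\end{theorem}
When $s=e$ is regular, \eqref{conv} holds with $e_*(t)=t$. The first limit is then $\frac34E(\sigma_*^2/e)$. The variance formula of Wu et al.\ has the factor $\frac32f_W(w)$ in place of $\frac34$, where $f_W$ is the density of $W$. That factor corresponds to scaling by the number of donors, about $2N\delta f_W(w)$, instead of by $N\delta$. The second limit gives the following result for the Manhattan distance, which they use in their data analysis.

\begin{corollary}[Fixed Exposure Weight]
Match on a regular true GPS with the Manhattan norm and fixed $\kappa>0$. Let $N^{1/2}\delta\to\infty$ and $N^{1/4}\delta\to0$. With $S=e(w,\C)$,
\[
N^{1/4}\{\hat\mu(w)-\mu(w)\}\overset d\to
\mathcal N\left(0,\ \sqrt{\frac{\pi\kappa}{8}}\,(1+\log2)\,E\left[\sigma_e^2(w,S)\sqrt{\frac{g_{e,w}(S)}{S}}\right]\right).
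\]
\end{corollary}
Corollary 1 shows that the rate $(N\delta)^{-1/2}$ does not extend to a fixed positive exposure weight. In this range the limit does not depend on the caliper.

We now let the design depend on the analysis sample. Compute $T(w)$ with the design $\hat d$, and write
\[
\Delta_N(w)=\sup_x|P\{T(w)\le x\}-\Phi(x)|,
\]
where $\Phi$ is the standard normal distribution function.

\begin{theorem}[Asymptotic Normality with a Data-Driven Design]
Under Assumption 3, there is a sequence $\varepsilon_N\to0$ such that the following hold for every design rule with values in $\D_N$.
\begin{enumerate}
\item[(a)] For any nonrandom levels $w_1,\dots,w_M\in\W_0$ that are at least $2\bar\delta$ apart,
\[
\sum_{l=1}^M\{\Delta_N(w_l)-\varepsilon_N\}_+^2\le H_N .
\]
Consequently, $\int_{\W_0}\Delta_N(w)\,dw\to0$.
\item[(b)] Fix a sequence $b_N\to0$. If the rule uses the exposures only through $\lfloor W_j/b_N\rfloor$, then for all large $N$,
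\[
\sup_{w\in\W_0}\Delta_N(w)\le\varepsilon_N+\left(\frac{B\,\bar\delta H_N}{p\,b_N}\right)^{1/2}.
\]
\end{enumerate}
\end{theorem}
A full grid has of order $1/\bar\delta$ levels. By (a), the error exceeds $\varepsilon_N+\alpha$ at no more than $H_N/\alpha^2$ of them, which is a vanishing fraction for each $\alpha>0$. At the other levels, the Wald interval based on $\hat V$ has coverage within $2(\varepsilon_N+\alpha)$ of nominal. By (b), there are no exceptional levels if $\bar\delta H_N=o(b_N)$. In (b), the matching itself still uses the exact exposures. If $\hat d$ lies in $\D_N$ only with high probability, both parts hold after $P(\hat d\notin\D_N)$ is added to $\varepsilon_N$. To see this, replace $\hat d$ by a fixed element of $\D_N$ on that event.

Parametric maximum likelihood needs no binning.

\begin{assumption}[Parametric GPS]
We have $e=e_{\theta_0}$, where $\theta$ ranges over a neighborhood $\Theta$ of $\theta_0$ in a fixed Euclidean space.
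\begin{enumerate}
\item[(i)] The scores $e_\theta$ are $L$-regular for a fixed $L$, and $\theta\mapsto e_\theta$ is Lipschitz in the supremum norm over $u\in\W_1$ and $\cc$.
\item[(ii)] The function $\psi_\theta=\partial_\theta\log e_\theta$ is continuously differentiable in $\theta$. Also $E\psi_{\theta_0}=0$, $E|\psi_{\theta_0}|^2<\infty$, $E\sup_\Theta|\partial_\theta\psi_\theta|<\infty$, and $J=-E\partial_\theta\psi_{\theta_0}$ is nonsingular.
\item[(iii)] On $\W_1\times\Theta$, the derivatives $\partial_u\psi_\theta$ and $\partial_\theta\psi_\theta$ are bounded and Lipschitz, uniformly in $\cc$. The matrix $E\int_{\W_1}(\partial_u\psi_{\theta_0})(\partial_u\psi_{\theta_0})^\top(u,\C)\,du$ is nonsingular.
\end{enumerate}
\end{assumption}

\begin{theorem}[Asymptotic Normality with a Parametric GPS]
Under Assumption 4, let $\hat\theta$ be a consistent root of the likelihood equation on the analysis sample. Match on $e_{\hat\theta}$ with nonrandom $(\delta,\kappa)$ that satisfy \eqref{adm}, where $\kappa$ is bounded. Then for every $w\in\W_0$,
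\[
T(w)\overset d\to\mathcal N(0,1),\qquad \hat V/V\overset p\to1,
\]
and $nV$ and $(nV)^{-1}$ are $O_p(1)$.
\end{theorem}

\section{Examples}

In both examples, $\C$ has a Lipschitz density on $[0,1]^q$, $q\ge2$, that is bounded away from zero. The GPS and the first two conditional moments of $Y$ are Lipschitz in $(u,\cc)$, and $\mathrm{Var}(Y\mid W,\C)\ge p$. The constant $B$ is taken large enough.

\begin{example}[Nonparametric Scores]\upshape
Suppose that $s$ has bounded first derivatives, that each $|\partial s/\partial c_i|$ is bounded away from zero, and that the second derivatives of $s$ are continuous and bounded by $L\ge1$. Then $s$ is $O(L)$-regular.

Now suppose that $e$ has these properties and is H\"older smooth of order $\alpha>2$. Use tensor-product splines of degree greater than $\alpha$ on a uniform mesh, with dimension $k\asymp(N/\log N)^{(q+1)/(2\alpha+q+1)}$. The splines within the usual uniform error $O\{(k\log N/N)^{1/2}\}$ of $e$ are then regular with bounded $L$. For $\delta\asymp N^{-1/2}$ and bounded $\kappa$, they satisfy Assumption 3 whenever $\alpha>(q+1)/2$.
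\end{example}

\begin{example}[The Gaussian Linear Model]\upshape
Let $W\mid\C\sim\mathcal N(a_0+\mathbf a^\top\C,\varsigma^2)$, with every slope nonzero. Suppose the covariate density and the two conditional moments of $Y$ are $C^2$ with bounded derivatives. Suppose also that the closure of $\W_1$ avoids the values of $a_0+\mathbf a^\top\cc$ at the vertices and the center of the cube. Then Assumption 4 holds for any $r\in(1,2)$.
\end{example}

The next result concerns the three ingredients of Assumption 3: accuracy, regularity and entropy.

\begin{proposition}[Sharpness]
Each statement holds for some fixed distribution that satisfies Assumptions 1 and 2 and has a regular score with $\mu_s=\mu$.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1)$, there is an $O(1)$-regular score with $\|s-e\|_\infty\le\epsilon$ and $|\mu_s(w)-\mu(w)|\asymp\epsilon$.
\item[(ii)] Let $\kappa=0$, $\delta\to0$, $\epsilon\to0$ and $N\delta\epsilon\to\infty$. For each $w$ there are nonrandom scores with $\|s-e\|_\infty\le\epsilon$ for which $\hat\mu(w)$ is inconsistent.
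\item[(iii)] Let $\kappa=0$, $N\delta\to\infty$ and $N\delta^3\to0$. For any $M$ levels at least $2\delta$ apart, there are $2^M$ scores, all $1$-regular with $\mu_s=\mu$, and a design rule choosing among them, such that $\Delta_N(w_l)\ge1/12-o(1)$ at all $M$ levels.
\end{enumerate}
\end{proposition}
By (i) and Theorem 1, the error $o(n^{-1/2})$ cannot be relaxed to $O(n^{-1/2})$. In (ii), the choice $\delta=N^{-2/5}$ allows $\epsilon=o(N^{-1/2})$. So even parametric accuracy does not by itself justify GPS matching. By (iii), the number of exceptional levels in Theorem 3(a) can be of order $H_N$. When $H_N\asymp1/\delta$, every level of a full grid can be exceptional.

\section{Discussion}

The results have two practical consequences. First, weight on the exposure acts as a second caliper, of radius $(N\kappa)^{-1/2}$. The rate $(N\delta)^{-1/2}$ is retained exactly when $\kappa N\delta^2$ stays bounded. Second, withholding the outcomes does not by itself protect inference at a given level, because the covariates may predict them. The protection in Theorem 3 comes from the fact that one design of limited complexity must serve many calipers.

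Several limitations remain. We treat the unsmoothed estimator at nonrandom levels. We do not obtain a faster rate than Wu et al., and we do not construct simultaneous bands. Scores with atoms, such as tree-based fits, can fail to be regular. Finally, when $\lambda<1$, standardizing by exact sample ranges makes $\kappa$ random. That case is covered by Theorem 3(a), but not by Theorem 4.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

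Bu, Y., Zou, S. and Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 121--130.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Devroye, L., Gy\"orfi, L., Lugosi, G. and Walk, H. (2017). On the measure of Voronoi cells. \emph{J. Appl. Probab.} 54, 394--408.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.

Gilbert, E. N. (1962). Random subdivisions of space into crystals. \emph{Ann. Math. Statist.} 33, 958--972.

Haghifam, M., Negrea, J., Khisti, A., Roy, D. M. and Dziugaite, G. K. (2020). Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. arXiv:2004.12983.

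He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.

Hirano, K. and Imbens, G. W. (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. B} 79, 1229--1245.

Kormos, M., van der Pas, S. and van der Vaart, A. (2023). Asymptotics of caliper matching estimators for average treatment effects. arXiv:2304.08373.

Lee, Y.-Y. (2018). Partial mean processes with generated regressors: continuous treatment effects and nonseparable models. arXiv:1811.00157.

Russo, D. and Zou, J. (2015). How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.

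Waernbaum, I. (2012). Model misspecification and robustness in causal inference: comparing matching with doubly robust estimation. \emph{Stat. Med.} 31, 1572--1581.

Wu, X., Mealli, F., Kioumourtzoglou, M.-A., Dominici, F. and Braun, D. (2018). Matching on generalized propensity scores with continuous exposures. arXiv:1812.06575; \emph{J. Amer. Statist. Assoc.} 119 (2024), 757--772.
\par\endgroup

\section*{Supplementary Materials}

In Sections S.1 and S.2, the level $w\in\W_0$ may depend on $N$. The conclusions of those sections therefore hold uniformly over $\W_0$, and over any set of designs that satisfies Assumption 3(i). A superscript $\circ$ on $\hat\mu$, $V$, $\hat V$ or $T$ means that $\omega$ is replaced by $\omega^\circ$. We often use $\kappa h\le1/n$, with equality when $h<\delta$.

\subsection*{S.1\quad Proofs of Lemmas 1--3}

\emph{Proof of Lemma 1.} By Bayes' rule, $m_s(w,s)=E(e\mu_\C\mid s)/E(e\mid s)$. Subtract $E(\mu_\C\mid s)$ and take expectations to get the identity. The bounds follow from Cauchy--Schwarz and $\|e-E(e\mid s)\|_2\le\|e-s\|_2$. \qed

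\noindent\emph{Proof of Lemma 2.} Write $g=g_{s,w}$. If the inequality defining $G$ fails at $t$ for a given $a$, then $\int_{w-a}^{w+a}|g_{s,u}(t)-g(t)|\,du\ge ag(t)$. Integrating over $t$ shows that such points have $Q$-mass at most $La$. Summing over $a$ gives $Q(G^c)\le2L\delta$.

Recall that $f_s\ge pg_{s,u}$. For any $0<a\le\delta$ and any interval $I$, the definition of $G$ gives
\begin{equation}\label{void}
P\{\text{no unit has }|W_j-w|\le a\text{ and }S_j\in I\}\le\exp\{-pNaQ^\circ(I)/2\}.
\end{equation}
With probability tending to one, some unit has $|W_j-w|\le h$. The scores of these units cut $[0,B]$ into gaps. For $t$ in a gap $I$, we have $\rho_{j(t)}(t)\le|I|+\kappa h$. If $I(x)$ is the gap containing $x$, it follows that
\[
\int\rho_{j(t)}(t)\,Q^\circ(dt)\le\frac1n+\sum_I|I|\,Q^\circ(I)=\frac1n+\int_0^BQ^\circ\{I(x)\}\,dx .
\]
By \eqref{void}, the part of $I(x)$ on a given side of $x$ has mass above $y$ with probability at most $\exp(-pny/2)$. The right side therefore has expectation $O(1/n)$. Equivalence of norms now gives the bound for $|S_{j(t)}-t|$, and the same bound for $\kappa|W_{j(t)}-w|$. If $h<\delta$, then $1/(\kappa n)=h$, which proves the last claim. If $h=\delta$, that claim is immediate. \qed

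\noindent\emph{Proof of Lemma 3.} We begin with a deterministic fact. Suppose $t<t'$ and $j(t)=j(t')=j$. Let $i$ and $i'$ be donors with exposures within $a$ of $w$, and with $t\le S_i\le S_{i'}\le t'$. Then
\[
t'-t\le\rho_j(t)+\rho_j(t')\le\rho_i(t)+\rho_{i'}(t')\le(S_i-t)+(t'-S_{i'})+2\kappa a,
\]
and hence
\begin{equation}\label{block}
S_{i'}-S_i\le2\kappa a .
\end{equation}

Let $F$ be the quantile function of $Q^\circ$, defined on $(0,Q^\circ(\mathbb R))$. Put $\gamma=(g\circ F)^{1/2}$, so that $\int\gamma^r\le\int g^{1+r/2}\le B$. Let $x=z/(6n)$ and $t=F(y)$. If $n\omega^\circ_{j(t)}>z$, then $j\{F(y')\}=j(t)$ for some $y'$ with $|y'-y|>3x$. We treat the case $y'>y$; the other is symmetric.

The intervals $I_k=[F(y+(k-1)x),F(y+kx)]$, $k=1,2,3$, are nonrandom and each has $Q^\circ$-mass $x$. Let $\Gamma(y)$ be the average of $\gamma$ over $[y+x,y+2x]$. By Jensen's inequality,
\[
|I_2|\ge\int_{y+x}^{y+2x}\gamma^{-2}\ge x\,\Gamma(y)^{-2}.
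\]
Take $a=\min\{\delta,|I_2|/(3\kappa)\}$. By \eqref{block}, one of $I_1$ and $I_3$ contains no score of a unit with $|W_j-w|\le a$. Since $N\delta\ge n$ and $N/\kappa\ge n^2$, we have $Nax\gtrsim\min\{z,z^2/\Gamma(y)^2\}$. So by \eqref{void}, this event has probability $\lesssim z^{-r}\{1+\Gamma(y)^r\}$. Jensen's inequality also gives $\int\Gamma^r\le\int\gamma^r$. Integrating over $y$, we obtain
\[
E\,Q^\circ\{t:n\omega_{j(t)}^\circ>z\}\lesssim z^{-r}.
\]
Integrating this tail bound proves \eqref{tail}.

Taking $z=1$ shows that $n\sum_j(\omega_j^\circ)^2=O_p(1)$. Also $E\{n\max_j(\omega_j^\circ)^2\}\le z^2/n+O(z^{1-r})$, which tends to zero for $z=n^{1/4}$. For the lower bound, use Lemma 2 and Markov's inequality. For large $R$ and $N$, with probability close to one, the donors with $|W_j-w|\le Rh$ have total weight at least $1/2$ and number at most $R^2n$. Cauchy--Schwarz then gives $n\sum_j(\omega_j^\circ)^2\ge1/(4R^2)$. \qed

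\subsection*{S.2\quad Proof of Theorem 1}

\emph{Step 1: population weights.} Condition on the set of donors and on their values $(W_j,S_j)$. This fixes $\omega^\circ$. The donor outcomes are then independent, with means $m_s(W_j,S_j)$, variances at least $p$, and fourth moments at most $B$. By Lemma 3, $nV^\circ$ and its reciprocal are $O_p(1)$. By Lemma 2, the conditional mean of $\hat\mu^\circ$ is
\[
\int m_s(W_{j(t)},S_{j(t)})\,Q^\circ(dt)=\mu_s(w)+O_p\{L(\delta+1/n)\}=\mu_s(w)+o_p(n^{-1/2}).
\]
The conditional Berry--Esseen error is $\lesssim\max_j\omega_j^\circ/\|\omega^\circ\|_2=o_p(1)$. So the conditional law of $(\hat\mu^\circ-\mu_s)/(V^\circ)^{1/2}$ converges in probability to $\mathcal N(0,1)$.

Each outcome occurs in two terms of $\hat V^\circ$. The conditional variance of $\hat V^\circ$ is therefore $\lesssim\sum_j(\omega_j^\circ)^4=o_p(n^{-2})$. Its conditional mean differs from $V^\circ$ by
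\[
\lesssim\sum_j(\omega_j^\circ)^2\min\{1,L(\delta+|S_{j^+}-S_j|)\}.
\]
Split this sum according to whether $n\omega_j^\circ\le z$, and use $\sum_j|S_{j^+}-S_j|\le2B$ and \eqref{tail}. After multiplication by $n$, its expectation is $\lesssim L\delta z+Lz^2/n+z^{1-r}$. Letting $N\to\infty$ and then $z\to\infty$ gives $\hat V^\circ/V^\circ\overset p\to1$.

\medskip\noindent\emph{Step 2: empirical weights.} For a vector $a$ indexed by the donors, define
\[
\|a\|_*^2=\sum_ja_j^2+\Big\{\sum_ja_j\mu_\C(W_j,\C_j)\Big\}^2\lesssim\|a\|_1^2 .
\]
Let $Q_N$ be the empirical law of the template scores. Let $\U$ be any Borel set determined by the donor records; it is needed only in Section S.4. We claim that for $1\le x\le N$, with probability at least $1-2\exp(-x)$,
\begin{equation}\label{templ}
\|\omega-\omega^\circ\|_*+|Q_N(\U)-Q(\U)|\lesssim L\delta+(x/N)^{1/2}.
\end{equation}

To prove this, condition on the set of donors and their records. Let $\varphi(\cc)$ consist of the indicator vector of $j\{s(w,\cc)\}$ and the indicator of $s(w,\cc)\in\U$. With the norm $\|\cdot\|_*$ on its first component, $\varphi$ is a bounded map into a Hilbert space. The covariates of the other units are independent, and their common law is within total variation $2B\delta$ of the law of $\C$. The centered sum of their values $\varphi(\C_i)/N$ has expected norm $\lesssim N^{-1/2}$. By the bounded differences inequality, its norm is $\lesssim(x/N)^{1/2}$ outside an event of probability $\exp(-x)$. By Bernstein's inequality, the fraction of units that are donors is $\lesssim\delta+x/N$ outside another such event. Finally, passing from $Q$ to $Q^\circ$ costs $O(L\delta)$. This proves \eqref{templ}.

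Let $\mathcal F$ be generated by all exposures, all covariates and any independent randomness. If $a$ and the successor map are $\mathcal F$-measurable, Assumption 2 gives
\begin{equation}\label{outc}
E\Big[\Big(\sum_ja_jY_j\Big)^2+\sum_ja_j^2(Y_j-Y_{j^+})^2\ \Big|\ \mathcal F\Big]\lesssim\|a\|_*^2 .
\end{equation}
Take $x=\delta^{-1/2}$ in \eqref{templ}. Since $n\le N\delta$, we get $\|\omega-\omega^\circ\|_*=o_p(n^{-1/2})$. Both $V^{1/2}$ and $\hat V^{1/2}$ are seminorms in the weights. By \eqref{outc} and $\sigma_s^2\le B$, each of $\hat\mu$, $V^{1/2}$ and $\hat V^{1/2}$ is within $o_p(n^{-1/2})$ of its population version. This proves the first assertions of the theorem.

If $n^{1/2}(\mu_s-\mu)\to0$, the limit of $T(w)$ follows. Conversely, Steps 1 and 2 give
\[
P\{T(w)\le0\}=E\,\Phi\{(\mu-\mu_s)/(V^\circ)^{1/2}\}+o(1).
\]
Since $\mu-\mu_s$ is nonrandom and $nV^\circ=O_p(1)$, this tends to $1/2$ only if $n^{1/2}(\mu_s-\mu)\to0$. The sufficient condition follows from Lemma 1. \qed

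\subsection*{S.3\quad Proofs of Theorem 2 and Corollary 1}

By Section S.2, it suffices to study
\[
nV^\circ=\int X_N(t)\,\sigma_s^2(W_{j(t)},S_{j(t)})\,Q^\circ(dt),\qquad X_N(t)=n\omega^\circ_{j(t)} .
\]
By \eqref{tail}, replacing $X_N$ by $\min(X_N,z)$ costs $O(z^{1-r})$ in expectation. By Lemma 2 and \eqref{conv}, the truncated integral equals
\begin{equation}\label{trunc}
\int\min\{X_N(t),z\}\,\sigma_*^2(t)g_*(t)\,dt+o_p(1).
\end{equation}

Around a score value $t$, give donor $j$ the coordinates $x_j=n(S_j-t)$ and $y_j=(W_j-w)/h$. These points have intensity $f_s(w+hy,t+x/n)$ on the strip $|y|\le\delta/h$. The rescaled distance is $\|(x,\kappa nh\,y)\|$. We have
\[
\delta/h\to\max(1,\sqrt\tau),\qquad \kappa nh\to\tau_1:=\min(1,\tau).
\]
We use \eqref{conv}, the bound $Q(G^c)\to0$, and continuity of translation in $L_1$. They imply that every subsequence has a further subsequence along which two limits hold for almost every $t$, locally in $L_1$. The donor intensity converges to $\nu=e_*(t)g_*(t)$ on the limiting strip. The density of $Q^\circ$ at $t+x/n$ converges to $g_*(t)$. Thus on bounded sets the rescaled donors converge in total variation to a Poisson process of intensity $\nu$. The limits at two distinct values of $t$ are independent, since the corresponding boxes are eventually disjoint.

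Fix such a $t$ with $g_*(t)>0$. For large $R$, with probability close to one, each of $[-R,0]\times[-1,1]$ and $[0,R]\times[-1,1]$ contains two points whose abscissae differ by more than $2$. By \eqref{block} with $a=h$, the axis points that share the origin's match then lie in $[-R,R]$. The match of every point of $[-R,R]$ lies in a fixed bounded set. In the limit process, almost every axis point has a unique match, almost surely. Hence $X_N(t)$ converges in law to $g_*(t)\Lambda_t$, where $\Lambda_t$ is the length of the set of axis points sharing the origin's match in the limit process. The convergence holds jointly, with independent limits, for almost every pair $t,t'$.

By bounded convergence, the mean of the integral in \eqref{trunc} converges and its variance tends to zero. Letting $z\to\infty$ gives
\[
nV^\circ\overset p\to\int\sigma_*^2(t)g_*(t)^2\,E\Lambda_t\,dt ,
\]
and this limit is finite by \eqref{tail}. If $\tau=0$, only the abscissae matter, and they form a Poisson process of rate $2\nu$. A typical cell has the length of the average of two independent exponential gaps. Its size-biased mean is $E\Lambda_t=3/(4\nu)$, and $n=N\delta$ for large $N$. If $\tau>0$, rescaling gives $E\Lambda_t=(\tau_1/\nu)^{1/2}\ell(\sqrt{\tau\nu})$, while $n\sim(\tau_1N/\kappa)^{1/2}$. This proves both limits.

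It remains to compute $\ell(\infty)$ for the Manhattan norm. Translate the common nearest point to $(0,y)$, and let the two axis points be $(t,0)$ and $(t',0)$. By the Mecke formula, $\ell(\infty)$ is the integral over $(y,t,t')$ of $\exp(-A)$, where $A$ is the area of the union of the balls around these points with radii $R=|t|+|y|$ and $R'=|t'|+|y|$. If $tt'>0$, the balls are nested and $A=2\max(R,R')^2$. This case contributes
\[
8\int_0^\infty\!\!\int_0^\infty t\exp\{-2(t+y)^2\}\,dt\,dy=(\pi/8)^{1/2}.
\]
If $tt'<0$, they intersect in a ball of radius $|y|$, so $A=2(R^2+R'^2-y^2)$. Substitute $R=a|y|$ and $R'=b|y|$, and integrate out $y$. This case contributes
\[
\sqrt{\frac\pi8}\int_1^\infty\!\!\int_1^\infty\frac{db\,da}{(a^2+b^2-1)^{3/2}}=\sqrt{\frac\pi8}\int_1^\infty\frac{da}{a(a+1)}=\sqrt{\frac\pi8}\,\log2 .
\]
Corollary 1 follows from Theorems 1 and 2, since $f_e(u,t)=t\,g_{e,u}(t)$ and $\mu_e=\mu$. \qed

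\subsection*{S.4\quad Proof of Theorem 3}

Put $\eta=N^{-9}$, and let $\tilde d$ be a net point nearest to $\hat d$. Let $\Z_w$ be the unordered collection of records with $|W_j-w|<\bar\delta$. We call the product of the marginal laws of $\tilde d$ and $\Z_w$ the \emph{product law}. Let $\beta_N(w)$ be its total variation distance from their joint law. Steps 1 and 2 prove that
\begin{equation}\label{transfer}
\Delta_N(w)\le\varepsilon_N+\beta_N(w).
\end{equation}
In these steps $n$, $Q$, $Q_N$ and all quantities marked $\circ$ refer to $\tilde d$. Those marked $\circ$ are functions of $(\tilde d,\Z_w)$ alone.

\medskip\noindent\emph{Step 1: near ties.} Let $\U$ be the set of $t\in[0,B]$ such that $|\rho_i(t)-\rho_j(t)|\le6\eta$ for two distinct donors. Let $\G_0$ be the event that, for the design $\tilde d$:
\begin{itemize}
\item there are at least two donors, and no two donor scores are within $2\eta$;
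\item no record in $\Z_w$ has $|W_j-w|$ within $\eta$ of $\delta$;
\item $Q(\U)\le N^{-1/2}$.
\end{itemize}
We show that $P(\G_0)\to1$ uniformly over nonrandom designs. By H\"older's inequality and $r>1$, a subset of $[w-\delta,w+\delta]\times[0,B]$ of area $A\le1$ contains $(W,s(W,\C))$ with probability $\lesssim A^{1/3}$. Fix $t$, and let $A(R)$ be the area of the part of this rectangle at matching distance at most $R$ from $(w,t)$. Then $A(R)\lesssim R$. By convexity, $A(R')\le(R'/R)^2A(R)$ for $R'\ge R>0$. Treating $R\le\eta$ and $R>\eta$ separately gives $A(R+12\eta)-A(R)\lesssim\eta$. A union bound over pairs of units now yields
\[
EQ(\U)\lesssim N^2\eta^{1/3}=N^{-1}.
\]
Similarly, two donor scores are within $2\eta$ with probability $O(N^{-1})$. The caliper condition fails with probability $O(N\eta)$. The number of donors tends to infinity in probability. So $P(\G_0)\to1$.

\medskip\noindent\emph{Step 2: comparison with the net point.} On $\G_0$, the designs $\hat d$ and $\tilde d$ have the same donors and the same successor map. Their template-to-donor distances differ by at most $3\eta$. So a template has the same match under both designs unless its score under $\tilde d$ lies in $\U$.

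Apply \eqref{templ} to every net point with $x=2H_N$; note that $H_N=o(1/\bar\delta)=o(N)$. Outside an event of probability $2\exp(-H_N)$, we have on $\G_0$
\begin{equation}\label{round}
n^{1/2}\|\omega(\hat d)-\omega^\circ(\tilde d)\|_*\lesssim L\delta n^{1/2}+(\bar\delta H_N)^{1/2}=o(1).
\end{equation}
This bound holds under the true joint law. The weights and $\G_0$ are $\mathcal F$-measurable, so \eqref{outc} applies. Hence there is $\zeta_N\to0$, not depending on $w$ or the rule, such that on $\G_0$, outside an event of probability $\zeta_N$,
\[
n^{1/2}|\hat\mu-\hat\mu^\circ|+n^{1/2}|\hat V^{1/2}-(\hat V^\circ)^{1/2}|\le\zeta_N .
\]
Define
\[
\G=\G_0\cap\{(n\hat V^\circ)^{1/2}\ge\zeta_N^{1/3},\ |T^\circ|\le\zeta_N^{-1/3}\}.
\]
On $\G$, outside the same event, $|T-T^\circ|\le4\zeta_N^{1/3}$ for large $N$. Therefore
\[
P(T\le x)\le P\big(\G^c\cup\{T^\circ\le x+4\zeta_N^{1/3}\}\big)+\zeta_N .
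\]
The event on the right is determined by $(\tilde d,\Z_w)$. Passing to the product law changes its probability by at most $\beta_N(w)$. Under the product law, we may condition on $\tilde d$ and treat it as nonrandom. By Step 1, Section S.2 and Assumption 3(ii), the probability is then $\Phi(x)+o(1)$, uniformly in $x$, $w$ and the rule. The same argument bounds $P(T>x)$. This proves \eqref{transfer}, where we take $\varepsilon_N=1$ for small $N$.

\medskip\noindent\emph{Step 3: part (a).} Write $I$ for mutual information and $\mathrm{KL}$ for relative entropy. Let $\Z$ be the whole unordered sample. Let $\Pi$ be the law of a Poisson process whose mean measure is $N$ times the law of one record. The law $P_\Z$ is $\Pi$ conditioned on having $N$ points. By Stirling's bound, $\mathrm{KL}(P_\Z\,\|\,\Pi)\le1+\frac12\log N$.

Under $\Pi$, the restrictions to the $M$ disjoint calipers are independent. Call their laws $\Pi_l$. Relative entropy with respect to a product law is superadditive, so
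\begin{align*}
\sum_lI(\tilde d;\Z_{w_l})&\le\sum_lE\,\mathrm{KL}(P_{\Z_{w_l}\mid\tilde d}\,\|\,\Pi_l)\le E\,\mathrm{KL}(P_{\Z\mid\tilde d}\,\|\,\Pi)\\
&=I(\tilde d;\Z)+\mathrm{KL}(P_\Z\,\|\,\Pi)\le H_N+1+\tfrac12\log N\le2H_N
\end{align*}
for $N\ge8$. Pinsker's inequality gives $2\beta_N(w)^2\le I(\tilde d;\Z_w)$. Together with \eqref{transfer}, this proves the bound in (a). Integrating over translates of a grid with spacing $2\bar\delta$ gives $\int_{\W_0}(\Delta_N-\varepsilon_N)_+^2\le2\bar\delta H_N\to0$.

\medskip\noindent\emph{Step 4: part (b).} Let $X_i=(\lfloor W_i/b_N\rfloor,\C_i)$. For large $N$, every bin that meets the caliper lies in $\W_1$. Hence
\[
\pi_i:=P(|W_i-w|<\bar\delta\mid X_i)\le\bar\pi:=\min\{1,\ 2B\bar\delta/(pb_N)\}.
\]
We can generate $\Z_w$ as follows. Draw a set $\mathcal R$ that contains each index independently with probability $\bar\pi$, independently of $\tilde d$ and the $X_i$. Keep $i\in\mathcal R$ with probability $\pi_i/\bar\pi$. Then draw its record conditionally on $X_i$ and on $|W_i-w|<\bar\delta$. Since the rule sees only the $X_i$, this reproduces the joint law of $(\tilde d,\Z_w)$.

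By independence, $I(\tilde d;X_i\mid X_A)=I(\tilde d,X_A;X_i)$ increases with the index set $A\not\ni i$. Data processing and the chain rule therefore give
\[
I(\tilde d;\Z_w)\le I(\tilde d;X_{\mathcal R}\mid\mathcal R)\le\bar\pi\sum_iI(\tilde d;X_i\mid X_1,\dots,X_{i-1})\le\bar\pi H_N .
\]
Pinsker's inequality and \eqref{transfer} complete the proof. \qed

\subsection*{S.5\quad Proof of Theorem 4}

Here $\bar\delta=\delta$. We first show that the joint law of $(\hat\theta,\Z_w)$ approaches the product of its marginals in total variation. We split a smooth component off the exposure distribution. This is a standard device for limit theorems in total variation; see Bally and Caramellino (2016).

\medskip\noindent\emph{Step 1: splitting.} Choose a finite union $I_0$ of compact intervals in $\W_1\setminus\{w\}$, such that the matrix in Assumption 4(iii) stays nonsingular when integrated over $I_0$. Let $U$ be uniform on $I_0$. Let $\xi$ have a density $\chi$ with small support around zero and with $\sqrt\chi$ Lipschitz. Take $U$, $\xi$ and $\C$ independent, and put
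\[
v(u,\cc)=E\,\partial_u\psi_{\theta_0}(u+\xi,\cc).
\]
If the support of $\chi$ is small enough, then $E\{vv^\top(U,\C)\}$ is nonsingular, and $U+\xi$ stays in a compact subset of $\W_1\setminus\{w\}$. The density of $U+\xi$ is at most $1/|I_0|$. By overlap, we can therefore generate the sample so that each unit is \emph{free} with probability $p|I_0|$, independently of $\C_i$, and each free unit has $W_i=U_i+\xi_i$.

For a vector $x$ with $|x|\le1$, let $W_i(x)=W_i+N^{-1/2}x^\top v(U_i,\C_i)$ for free units, and $W_i(x)=W_i$ otherwise. For large $N$, this leaves $\Z_w$ unchanged. Condition on the covariates, the set of free units, the $U_i$ and the records of the other units. The shifted and unshifted exposures then have product laws at squared Hellinger distance $\lesssim|x|^2$. So the shift changes the joint law of the exposures, the covariates and $\Z_w$ by $O(|x|)$ in total variation.

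\medskip\noindent\emph{Step 2: the shifted estimator.} Choose $R_N\to\infty$ with $R_N=o(N^{1/2})$, such that $N^{1/2}|\hat\theta-\theta_0|\le R_N$ with probability tending to one. Define
\[
\Psi(z,x)=N^{-1/2}\sum_i\psi_{\theta_0+z/\sqrt N}\{W_i(x),\C_i\},\qquad J_1=p|I_0|\,E\{vv^\top(U,\C)\}.
\]
By Assumption 4 and the law of large numbers, $\partial_z\Psi=-J+o_p(1)$ and $\partial_x\Psi=J_1+o_p(1)$, uniformly over $|z|\le R_N$ and $|x|\le1$. Also $\Psi(0,0)=O_p(1)$. With probability tending to one, $z\mapsto z+J^{-1}\Psi(z,x)$ is a contraction of the ball $|z|\le R_N$ into its interior, for all $|x|\le1$. Thus $\Psi(\cdot,x)$ has a unique root $Z(x)$ in that ball. Set $Z(x)=0$ when there is no unique root, so that $Z(x)$ is a fixed function of the shifted sample. With probability tending to one, $Z(0)=N^{1/2}(\hat\theta-\theta_0)$. The mean value and implicit function theorems give
\[
Z(0)=J^{-1}\Psi(0,0)+o_p(1),\qquad \sup_{|x|\le1}|\partial_xZ(x)-J^{-1}J_1|=o_p(1).
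\]

Next, replace each record inside the caliper by a fresh draw conditioned to lie outside it. The resulting records $O_i'$ are independent and identically distributed, and they are independent of $\Z_w$. Put
\[
Z'=J^{-1}N^{-1/2}\sum_i\{\psi_{\theta_0}(O_i')-E\psi_{\theta_0}(O_i')\}.
\]
Each record is replaced with probability $O(\delta)$, and $\psi_{\theta_0}$ is square integrable. Hence $Z'-J^{-1}\Psi(0,0)$ has mean zero and vanishing variance. It follows that $Z(\cdot)$ is within $o_p(1)$, in the $C^1$ norm, of the invertible affine map $x\mapsto Z'+J^{-1}J_1x$.

\medskip\noindent\emph{Step 3: asymptotic independence.} Let $X$ be independent of everything else and uniform on the ball of fixed radius $\alpha<1$. With probability tending to one, $Z(\cdot)$ is injective on this ball. Its Jacobian is uniformly within $o_p(1)$ of that of the affine map, and its image lies in an $o_p(1)$ neighborhood of the affine image. By change of variables, given everything except $X$, the laws of $Z(X)$ and $Z'+J^{-1}J_1X$ are at total variation distance $o_p(1)$.

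Together with Step 1, this puts the law of $(Z(0),\Z_w)$ within $O(\alpha)+o(1)$ of the law of the independent pair $(Z'+J^{-1}J_1X,\Z_w)$. A joint law within $\epsilon$ of some product law is within $3\epsilon$ of the product of its own marginals. Letting $\alpha\to0$ proves the asserted independence.

\medskip\noindent\emph{Step 4: conclusion.} Take $\D_N=\{(e_\theta,\delta,\kappa):|\theta-\theta_0|\le N^{-1/2}\delta^{-1/4}\}$. This set contains $\hat d$ with probability tending to one. Since $\kappa$ is bounded, \eqref{adm} implies $\delta=o(N^{-1/4})$. By Lemma 1, Assumption 3 holds with $H_N=O(\log N)$. The net point is a function of $\hat\theta$, so $\beta_N(w)\to0$. Then \eqref{transfer} gives the limit of $T(w)$.

By Step 3, the conclusions of Section S.2 about $V^\circ$ and $\hat V^\circ$ also hold at the unrounded design $\hat d$. Moreover $P(\G_0)\to1$, and on $\G_0$ we have $\|\omega^\circ(\hat d)-\omega^\circ(\tilde d)\|_1\le2Q(\U)+4L\delta$. With \eqref{round}, this gives $\|\omega(\hat d)-\omega^\circ(\hat d)\|_*=o_p(n^{-1/2})$. The claims about $V$ and $\hat V$ now follow from \eqref{outc}, as in Section S.2. \qed

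\subsection*{S.6\quad Proofs for Section 5}

\emph{Example 1.} Reflect coordinates so that $s$ increases in each $c_i$. For a Lipschitz function $F$, the image of the measure $F(u,\cc)\,d\cc$ under $s(u,\cdot)$ has density
\[
\nu_F(u,t)=\int_{[0,1]^{q-1}}1\{s(u,0,z)<t<s(u,1,z)\}\ \frac{F}{\partial s/\partial c_1}\{u,c_1(u,t,z),z\}\,dz,
\]
where $c_1(u,t,z)$ solves $s(u,c_1,z)=t$. Let $a>0$ be the distance from $t$ to the nearer end of the range of $s(u,\cdot)$. The level set $\{s=t\}$ lies within $O(a)$ of a vertex. It meets the main diagonal at distance $\gtrsim a$ from the boundary of the cube. So the domain of integration has volume $\asymp a^{q-1}$. By monotonicity in $z_1$, a small change $\epsilon$ in $(u,t)$ alters this domain by volume $O(\epsilon a^{q-2})$. The pointwise Lipschitz constant of $\nu_F$ is therefore
\[
O\Big(La^{q-1}+a^{q-2}\sup_{\{s=t\}}|F|\Big).
\]
Let $f_\C$ be the covariate density. The choice $F=f_\C$ gives part (i) of Definition 1.

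For part (ii), fix $(u_0,t_0)$ and take $F=f_\C e\{\mu_\C-m_s(u_0,t_0)\}$. Then $F=O(a)$ on the level set, $\nu_F(u_0,t_0)=0$, and $m_s-m_s(u_0,t_0)=\nu_F/\nu_{f_\C e}$. Hence $m_s$ has pointwise Lipschitz constant $O(L)$. Its domain is the region between two Lipschitz graphs, so it is $O(L)$-Lipschitz there and has a Lipschitz extension. The second moment is handled in the same way.

For the splines, let $\epsilon$ be the mesh width. The stated uniform error is $O(\epsilon^\alpha)$. Standard spline approximation and inverse inequalities bound the errors of the derivatives of order $i\le2$ by $O(\epsilon^{\alpha-i})=o(1)$. So the first part applies with bounded $L$. For $\delta\asymp N^{-1/2}$ and bounded $\kappa$, condition \eqref{adm} holds, and \eqref{sieve} holds when $\alpha>(q+1)/2$. \qed

\noindent\emph{Example 2.} Apply the preceding calculation to the index $X=a_0+\mathbf a^\top\C$, uniformly over parameters near the true ones. The density of $X$, the weighted densities $\nu_F(u,x)$, and the moments of $Y$ given $W=u$ and $X=x$ are all Lipschitz. The score is a fixed function of $\varrho=|u-X|$. This gives the total variation condition in Definition 1(i). It also gives $g_{s,u}(t)\lesssim(t_{\max}-t)^{-1/2}$ with $t_{\max}=(2\pi\varsigma^2)^{-1/2}$, so any $r<2$ is allowed.

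A conditional moment given $(u,\varrho)$ averages the two branches $x=u\pm\varrho$, with weights $\nu_{f_\C e}(u,u\pm\varrho)$. Since $u$ stays away from the center of the index range, the sum of the weights is bounded below wherever both branches are present. So the moment is Lipschitz in $(u,\varrho)$. Between vertex values, $\nu_F(u,\cdot)$ is $C^2$, because it integrates a $C^2$ function over a polytope whose vertices move affinely. Near $\varrho=0$, the moment is thus an even $C^2$ function of $\varrho$. It is therefore Lipschitz in $\varrho^2$, and hence in the score.

For the rest of Assumption 4, note that $\psi_\theta$ is a polynomial of degree two in $u$ with smooth bounded coefficients. The entries of $\partial_u\psi_{\theta_0}$ are nonzero multiples of $1,c_1,\dots,c_q$ and $u-a_0-\mathbf a^\top\cc$, which are linearly independent. \qed

\noindent\emph{Proof of Proposition 1.} In (i) and (ii), take $\W_1=(0,1/4)$ and place the remaining exposure mass outside $\W_1$.

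(i) Let $\C$ be uniform on $[0,1]^2$. Let $e=1+c_1+c_2$ on $\W_1$, and let $Y$ be $C_2$ plus independent standard normal noise. By Example 1, both $e$ and $s=e+\epsilon c_2$ are $O(1)$-regular. Lemma 1 gives
\[
\mu_s-\mu=-\epsilon\,E\{\mathrm{Var}(C_2\mid s)/E(e\mid s)\},
\]
which is of exact order $\epsilon$.

(ii) Decrease $\epsilon$ slightly so that $1/\epsilon$ is an integer. Let $C_1$ be uniform on $[0,1)$, and let $C_2$ be an independent Bernoulli$(1/2)$ variable. Let $e=1+c_1$ on $\W_1$ and $Y=C_2$. The true GPS is regular, and $\mu=1/2$. Define
\[
s(u,\cc)=1+\epsilon\lfloor c_1/\epsilon\rfloor+\frac\epsilon2\Big\{\frac{c_1}\epsilon-\lfloor c_1/\epsilon\rfloor+c_2\min(1,N^2|u-w|)\Big\}.
\]
Then $|s-e|\le\epsilon$. Divide $[1,2]$ into cells of length $\epsilon$. All templates, and all donors with $C_2=0$, have scores in the left halves of the cells. With probability tending to one, no exposure is within $N^{-2}$ of $w$, and then all donors with $C_2=1$ have scores in the right halves.

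Consider a template at distance $x$ from the nearer end of its half cell. With probability at least $1-\exp(-N\delta x)$, some other unit is a donor with $C_2=0$ and score within $x$ of the template. Since $x$ is uniform on $[0,\epsilon/4]$, we get $E\hat\mu(w)\le4/(N\delta\epsilon)+o(1)$. Thus $\hat\mu(w)\overset p\to0\ne\mu(w)$.

(iii) Let $W,C_1,C_2$ be uniform on $(0,1)$, and let $C_3$ be a uniform random sign, all independent. Put $Y=C_3$. Consider the $2^M$ scores that equal either $c_1$ or $c_2$ on each of the $M$ calipers, and $c_1$ elsewhere. Each has $g_{s,u}=1_{[0,1]}$, $m_s=0$ and $\sigma_s^2=1$. So each is $1$-regular, with $\mu_s=\mu=0$. In each caliper, let the rule pick the coordinate that gives the larger matched mean of the covariate $C_3$.

Fix a level, and let $\omega^{(1)}$ and $\omega^{(2)}$ be the two weight vectors. Given the exposures, they are independent, and each is exchangeable over the $N_w$ donors. Their inner product therefore has conditional mean $1/N_w$, and $N_w/(2N\delta)\overset p\to1$. By Theorem 2, $N\delta\|\omega^{(i)}\|_2^2\overset p\to3/4$. Hence the cosine $\varrho\in[0,1]$ of the angle between them satisfies $E\varrho\le2/3+o(1)$.

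By Lemma 3 and \eqref{templ}, $\max_j\omega_j^{(i)}/\|\omega^{(i)}\|_2=o_p(1)$. Given the weights, the two standardized matched means are thus asymptotically bivariate normal with correlation $\varrho$. The estimate is their maximum. Since $\arcsin\varrho\le\pi\varrho/2$,
\[
P\{T(w_l)\le0\}=\frac14+\frac{E\arcsin\varrho}{2\pi}+o(1)\le\frac5{12}+o(1).
\]
This probability is the same for every $l$, and $\Phi(0)-5/12=1/12$. \qed

\end{document}
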